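# The smallest rejection probability of Markov chain Monte Carlo with sequential proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much rejection can be removed from a Metropolis–Hastings algorithm by letting the proposal chain run on and choosing when to stop it. The sequential-proposal rule of Park and Atchadé, which is a form of delayed rejection, makes this choice greedily. We prove that it maximizes the acceptance probability among all stopping rules satisfying pathwise detailed balance, for every target and proposal, if and only if the cap on the number of proposals has a nonincreasing probability mass function. Thus it is optimal with a geometric cap or no cap, but need not be optimal with a fixed cap of two or more. The optimality extends to extra chance Hamiltonian Monte Carlo. For random proposals, we identify the smallest rejection probability as a capacity and find its exact worst case given the law of the Hastings ratio. We determine it within a factor of four for every target and proposal. For positive proposal densities, it vanishes exactly when the proposal chain is reversible and recurrent.

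## 1 Introduction

A Metropolis–Hastings (MH) algorithm samples from a probability density $\pi$ by drawing candidates from a proposal density $q$ and refusing some of them. When one candidate is drawn per iteration, the usual acceptance probability is the largest that detailed balance permits (Peskun, 1973; Tierney, 1998).

Several methods reduce rejection by drawing further candidates. Delayed rejection (Tierney and Mira, 1999; Mira, 2001) accepts each new candidate with the largest probability that balances the path of candidates against its reversal, given the choices made at earlier stages. Sohl-Dickstein et al. (2014) and Campos and Sanz-Serna (2015) developed this strategy for Hamiltonian Monte Carlo (HMC). Park and Atchadé (2019) showed that when the candidates form a Markov chain, the strategy amounts to comparing a sequence of ratios with one uniform random variable. Their sequential-proposal algorithm also allows a random cap on the number of candidates. Related constructions appear in Andrieu et al. (2020) and Moriarty et al. (2019).

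The general guarantee available for these methods is that they move at least as often as standard MH. Bédard et al. (2014) analyzed two-stage delayed rejection in high dimensions, and Campos and Sanz-Serna (2015) observed in experiments that a few extra chances remove almost all rejections in HMC. To our knowledge, the smallest achievable rejection probability has not been studied. Stagewise maximization does not obviously achieve it, because accepting one path uses up probability at both of its ends and may block two longer paths.

In this paper, we solve this problem for rules that stop the proposal chain and take its latest state. We characterize the caps for which the sequential-proposal rule is always optimal. With no cap, we show that the smallest rejection probability $\rho$ satisfies

$$
\rho\le \exp\Big(-\sum_{n\ge1}\frac{\alpha_n}{n}\Big)\le 4\delta .
$$

Here $\alpha_n$ is the acceptance probability of standard MH applied jointly to $n$ independent copies of the problem, and $\delta$ is the squared Hellinger distance between a proposed move and its reversal. The first bound is attained for every possible law of the Hastings ratio, and the constant 4 is best possible. Standard MH can reject with probability of order $\sqrt\delta$.

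Our arguments use several classical ideas. The extended space in Section 4 is that of slice sampling (Neal, 2003), with the height rescaled as in Maharam (1964), and we apply the Dirichlet principle to it (Lyons and Peres, 2016). When the successive Hastings ratios are independent, the first bound above is an identity of Spitzer (1956). Our contribution there is that independence is the worst case. When $q$ is reversible, the weaker bound $\rho\le4\delta$ is a form of Maz'ya's capacitary inequality (Maz'ya, 2011; Schlichting and Slowik, 2019), which we sharpen and extend to irreversible proposals. The optimality result closest to ours is that of Mörters and Redl (2016), who minimize all concave moments in a different problem, the embedding of a measure in a two-sided recurrent chain.

Section 2 establishes optimality for random proposals, and Section 3 treats deterministic kernels. Section 4 studies the optimal value. Section 5 gives examples and Section 6 concludes. The longer proofs are in Appendices A–D.

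## 2 Optimality of sequential-proposal Metropolis–Hastings algorithms

### 2.1 Balanced stopping rules

All densities are finite, jointly measurable, and taken with respect to a $\sigma$-finite measure $dx$ on a space $\mathbb X$. Let $Y_0\sim\pi$ and $Y_n\sim q(\cdot\mid Y_{n-1})$. We call $(Y_n)$ a *run* and denote its transition operator by $Q$. All acceptance and rejection probabilities below are averages at stationarity.

For a path $y_{0:n}$ and $0\le k\le n$, put

$$
p_k(y_{0:n})=\pi(y_k)\prod_{j=1}^k q(y_{j-1}\mid y_j)\prod_{j=k+1}^n q(y_j\mid y_{j-1}).
$$

Then $p_0$ is the density of $Y_{0:n}$, and $p_k(y_{n:0})=p_{n-k}(y_{0:n})$. Define

$$
R_n=\frac{\pi(Y_n)\prod_{j=1}^n q(Y_{j-1}\mid Y_j)}{\pi(Y_0)\prod_{j=1}^n q(Y_j\mid Y_{j-1})},\qquad R_0=1 .
$$

A *stopping rule* is a randomized stopping time $\tau\in\{1,2,\dots,\infty\}$. It is specified by functions $a_n\ge0$ with $\sum_n a_n(y_{0:n})\le1$, through $\mathbb P(\tau=n\mid Y_0,Y_1,\dots)=a_n(Y_{0:n})$.

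A *cap* is an independent variable $N\in\{1,2,\dots,\infty\}$, and we write $\nu_n=\mathbb P(N=n)$. The algorithm accepts $Y_\tau$ if $\tau$ is finite and at most $N$. Otherwise it rejects and stays at $Y_0$. The rule may depend on $\pi$, $q$ and $\nu$, but it is not told the value of $N$ in advance. When $N=\infty$ the transition kernel is well defined, although a rejection corresponds to a run that never ends.

We call a rule *balanced* if, for every $n$ and almost every path,

$$
p_0(y_{0:n})\,a_n(y_{0:n})=p_0(y_{n:0})\,a_n(y_{n:0}). \tag{1}
$$

This is the condition imposed in delayed rejection. Integrating out $y_{1:n-1}$ shows that a balanced rule gives a $\pi$-reversible kernel under every cap.

The sequential-proposal rule (Park and Atchadé, 2019, Algorithm 2 with $L=1$) draws an independent $\Lambda\sim\mathrm{unif}(0,1)$ and stops at

$$
T=\inf\{n\ge1:\Lambda<R_n\}.
$$

It is balanced, since for this rule

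$$
p_0a_n=\Big(p_0\wedge p_n-\max_{0<k<n}p_k\Big)^+, \tag{2}
$$

where an empty maximum is zero.

### 2.2 The optimal rule

**Proposition 1.** *For every balanced rule $\tau$ and every integer $J\ge1$,*

$$
\sum_{n=1}^J\mathbb P(\tau\le n)\le\sum_{n=1}^J\mathbb P(T\le n). \tag{3}
$$

*Consequently, $T$ has the largest acceptance probability among balanced rules whenever $\nu_1\ge\nu_2\ge\cdots$, whatever the value of $\nu_\infty$.*

The proof compares the run with a second run from the same initial state. Balance forces a fair contest between continuations from the two ends of an accepted path, and $T$ never passes over a state that could win or tie that contest.

*Proof.* Let $\Delta(a,b)$ equal $2$, $1$ or $0$ according as $a>b$, $a=b$ or $a<b$. This function is nondecreasing in $a$, is unchanged when both arguments are multiplied by a positive number, and satisfies $\Delta(a,b)+\Delta(b,a)=2$.

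Draw a second run from $Y_0$, conditionally independent of everything else, with ratios $R'_l$. Put

$$
M_{n,j}=\max_{n\le l\le j}R_l,\qquad M'_i=\max_{0\le l\le i}R'_l\ \ge 1 .
$$

We first show that, for $n\ge1$ and $i,k\ge0$,

$$
\mathbb E[\Delta(M_{n,n+k},M'_i);\tau=n]+\mathbb E[\Delta(M_{n,n+i},M'_k);\tau=n]=2\,\mathbb P(\tau=n). \tag{4}
$$

By (1), almost surely on $\{\tau=n\}$ we have $\pi(Y_n)>0$ and $0<R_n<\infty$. Let $\xi_k(y)$ denote $\max_{0\le l\le k}R_l$ for a run started at $y$, and let $\xi'$ denote an independent copy. Given $Y_{0:n}=y_{0:n}$ and $\tau=n$, the Markov property shows that $\Delta(M_{n,n+k},M'_i)$ has mean

$$
D_{i,k}(y_{0:n})=\mathbb E\,\Delta\big(R_n(y_{0:n})\,\xi_k(y_n),\ \xi'_i(y_0)\big).
$$

Reversing a path inverts $R_n$, so $D_{i,k}(y_{0:n})+D_{k,i}(y_{n:0})=2$. Integrating against the reversal-invariant density $p_0a_n$ gives (4).

Sum (4) over the $J-n+1$ pairs with $i+k=J-n$, divide by two, and then sum over $n\le J$. We obtain

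$$
\sum_{n=1}^J\mathbb P(\tau\le n)
=\sum_{i=0}^{J-1}\mathbb E[\Delta(M_{\tau,J-i},M'_i);\tau\le J-i]
\le\sum_{i=0}^{J-1}\mathbb E\,\Delta(M_{1,J-i},M'_i). \tag{5}
$$

The last expression does not depend on the rule, so it suffices to show that $T$ attains it. If $T\le j$, then $R_l\le\Lambda<R_T$ for $1\le l<T$, and hence $M_{T,j}=M_{1,j}$. If $T>j$, then $M_{1,j}\le\Lambda<1\le M'_i$, and hence $\Delta(M_{1,j},M'_i)=0$. Thus (5) is an equality for $T$, which proves (3).

Dividing (3) by $J$ and letting $J\to\infty$ gives $\mathbb P(\tau<\infty)\le\mathbb P(T<\infty)$. For nonincreasing $(\nu_n)$, the acceptance probability is

$$
\nu_\infty\,\mathbb P(\tau<\infty)+\sum_{J\ge1}(\nu_J-\nu_{J+1})\sum_{n=1}^J\mathbb P(\tau\le n),
$$

and $T$ maximizes every term. $\square$

Inequality (3) is equivalent to $\mathbb E[T\wedge(J+1)]\le\mathbb E[\tau\wedge(J+1)]$. In particular, if some balanced rule stops almost surely, then so does $T$, and $T$ has the smallest mean number of proposals among such rules.

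### 2.3 Other caps

The condition on the cap cannot be weakened. The following result is proved in Appendix A.

**Proposition 2.** *If $\nu_n>\nu_{n-1}$ for some finite $n\ge2$, there are a target and a symmetric proposal on $n+2$ states for which a balanced rule has a strictly larger acceptance probability than $T$.*

This covers every fixed finite cap $N\ge2$, including the usual two-stage delayed rejection.

## 3 Sequential-proposal algorithms with deterministic kernels

Let $\Pi$ be a positive probability density on a Euclidean space of position–velocity pairs $z$. Let $\mathcal T$ be an involution preserving $\Pi(z)dz$, and let $\mathcal S$ be a diffeomorphism such that $\mathcal T\circ\mathcal S$ is an involution. In HMC, $\mathcal T$ reverses the velocity and $\mathcal S$ is a sequence of leapfrog steps.

Starting from $z\sim\Pi$, the proposals are $\mathcal S^nz$, with ratios

$$
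R_n(z)=\frac{\Pi(\mathcal S^nz)}{\Pi(z)}\,|\det D\mathcal S^n(z)| .
$$

A rejection sends $z$ to $\mathcal Tz$. Path reversal is now the involution $\phi_n=\mathcal T\circ\mathcal S^n$, and a rule is balanced if each measure $a_n(z)\Pi(z)dz$ is invariant under $\phi_n$. The rule $T$ is defined as before and is balanced (Park and Atchadé, 2019, Appendix D). For HMC it is the extra chance rule.

**Proposition 3.** *Proposition 1 holds in this setting.*

*Proof.* Put $\xi_k=\max_{0\le l\le k}R_l$ and $M'_i=\xi_i(\mathcal Tz)$. The chain rule gives $M_{n,n+k}=R_n(z)\,\xi_k(\mathcal S^nz)$. Define $D_{i,k}(z)=\Delta(M_{n,n+k},M'_i)$.

The image of $\Pi\,dz$ under the involution $\phi_n$ is $R_n\Pi\,dz$, so $R_n\circ\phi_n=1/R_n$ almost everywhere. Also $\mathcal S^n\circ\phi_n=\mathcal T$ and $\mathcal T\circ\phi_n=\mathcal S^n$. Hence $D_{i,k}(z)+D_{k,i}(\phi_nz)=2$, which gives (4). The rest of the proof is unchanged. $\square$

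Thus, with a uniform or geometric cap, no balanced rule forces fewer velocity reversals per iteration than extra chance HMC.

## 4 Connection to potential theory

We return to random proposals. For $0<s\le1$, let $\rho(s)$ be the rejection probability of $T$ under the cap with $\mathbb P(N\ge n)=s^{n-1}$, and write

$$
\rho=\rho(1)=\mathbb P(T=\infty).
$$

By Proposition 1, these are the smallest rejection probabilities among balanced rules. With the convention $s^\infty=0$, including for $s=1$,

$$
1-\mathbb E s^T=1-s+s\rho(s). \tag{6}
$$

For $s<1$, the mean number of proposals is $\mathbb E[T\wedge N]=(1-\mathbb Es^T)/(1-s)=1+s\rho(s)/(1-s)$.

The results of this section rest on one observation. Even when $q$ is irreversible, $T$ is the return time of a *reversible* chain on $\mathbb X\times(0,\infty)$ to the region under the graph of $\pi$. The quantity (6) is therefore a capacity of that region.

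### 4.1 Sharp bounds from a single proposal

Let $r=R_1$ be the ordinary Hastings ratio, and let $r_1,r_2,\dots$ be independent copies of it. Define

$$
\alpha_n=\mathbb E[1\wedge (r_1\cdots r_n)],\qquad
G(s)=\exp\Big(-\sum_{n\ge1}\frac{\alpha_ns^n}{n}\Big),\qquad
\delta=1-\mathbb E\sqrt r .
$$

These quantities depend only on the law of $r$, which can be observed in a standard MH run. The next two propositions are proved in Appendix B.

**Proposition 4.** *For every $\pi$, $q$ and $0<s\le1$,*

$$
1-s+s\rho(s)\le G(s). \tag{7}
$$

*For every pair $(\pi,q)$, there is a pair with the same law of $r$ for which (7) is an equality for all $s$.*

Together with Proposition 1, this solves a minimax problem. Over all targets and proposals with a given law of $r$, the worst rejection probability of the best balanced rule is exactly $(G(s)-1+s)/s$. Substituting the crude estimate $\alpha_n\ge\alpha_1^n$ recovers the known guarantee $\rho(s)\le1-\alpha_1$.

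**Proposition 5.** *For every $\pi$, $q$ and $0<s\le1$,*

$$
\rho(s)\le\frac{G(s)-1+s}{s}\le 2\delta+2\sqrt{\delta^2+\delta\,\frac{1-s}{s}} . \tag{8}
$$

*For a family of examples on three states, the ratio of the two outer expressions tends to one as $\delta\to0$ and $s\to1$, while standard MH rejects with probability asymptotic to $\sqrt{2\delta}$.*

For instance, when $\delta>0$, the choice $s=1/(1+\delta)$ gives a rejection probability below $5\delta$ with fewer than six proposals on average, for any target in any dimension.

There is also a bound for a fixed cap $N$. Taking $s=N/(N+1)$ gives $\rho(s)\ge(1-s^N)\mathbb P(T>N)\ge\frac12\mathbb P(T>N)$, so

$$
\mathbb P(T>N)\le4\delta+4\sqrt{\delta^2+\delta/N}.
$$

### 4.2 When rejection can be removed

A particular pair $(\pi,q)$ may do much better than the worst case. For an integrable $\mu\ge0$, not necessarily normalized, put

$$
\delta(\mu)=\frac12\iint\Big(\sqrt{\mu(x)q(y\mid x)}-\sqrt{\mu(y)q(x\mid y)}\Big)^2dx\,dy,
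\qquad \delta_*=\inf_{\mu\ge\pi}\delta(\mu).
$$

Then $\delta(\pi)=\delta$, and $\delta_*$ measures how nearly $q$ satisfies detailed balance for some envelope of the target.

**Proposition 6.** *For every $\pi$ and $q$, we have $\delta_*\le\rho\le4\delta_*$. Neither constant can be improved.*

We call $q$ *reversible* if $m(x)q(y\mid x)=m(y)q(x\mid y)$ almost everywhere for some $m:\mathbb X\to(0,\infty)$, which need not be integrable. We call $q$ *recurrent* if, from every initial state, the run almost surely visits each set of positive measure infinitely often.

**Proposition 7.** *Suppose $q>0$. There is a balanced rule that stops almost surely if and only if $q$ is reversible and recurrent. In that case $T$ is such a rule, and the smallest mean number of proposals is*

$$
\mathbb ET=\Big(\operatorname*{ess\,sup}\frac{\pi}{m}\Big)\int m(x)\,dx\ \in[1,\infty]. \tag{9}
$$

Both propositions are proved in Appendix C. For a given positive $q$, whether rejection can be removed does not depend on the target. When $m$ is a probability density, (9) is exactly the cost of rejection sampling from $m$ with the best envelope constant, although $T$ does not use that constant.

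### 4.3 Rules without pathwise balance

For reversible proposals, and in particular for all symmetric proposals, the lower bounds do not depend on condition (1). The proof is in Appendix D.

**Proposition 8.** *Let $q$ be reversible, and let $\tau$ be any stopping rule, run without a cap.*

1. *If the resulting kernel is $\pi$-reversible, then $\mathbb P(\tau=\infty)\ge\rho$.*
2. *If the resulting kernel leaves $\pi$ invariant, then $\mathbb P(\tau=\infty)\ge\delta_*\ge\rho/4$.*

## 5 Examples

### 5.1 Random walk proposals

A random walk with nondegenerate centered Gaussian increments is reversible with $m=1$, and it is recurrent only in dimensions $d\le2$. By Proposition 7, for any target, the uncapped algorithm terminates almost surely exactly when $d\le2$. Even then $\mathbb ET=\infty$. For $d\ge3$, Proposition 8 shows that every stopping rule preserving the target must sometimes reject.

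In high dimensions the worst case in Proposition 4 arises for the simplest target. Let $\Phi$ be the standard normal distribution function.

**Proposition 9.** *Let $\pi=\mathcal N(0,I_d)$ and $q(\cdot\mid x)=\mathcal N(x,\ell^2I_d/d)$, with $\ell>0$. Then*

$$
\lim_{d\to\infty}\rho=\exp\Big(-2\sum_{n\ge1}\frac{\Phi(-\ell\sqrt n/2)}{n}\Big). \tag{10}
$$

*Proof.* With $W_n=Y_n-Y_0$, we have $\log R_n=-Y_0\cdot W_n-|W_n|^2/2$. By the law of large numbers, $(\log R_n)_{n\le J}$ converges in law, for each fixed $J$, to a random walk with $\mathcal N(-\ell^2/2,\ell^2)$ increments. Hence $\mathbb P(T>J)=\mathbb E(1-\max_{1\le n\le J}R_n)^+$ converges to its value for that walk. For $d\ge3$,

$$
\mathbb P(T=n)\le\mathbb E\sqrt{R_n}=\Big(1+\frac{n\ell^2}{4d}\Big)^{-d/2}\le\Big(1+\frac{n\ell^2}{12}\Big)^{-3/2}.
$$

This bound is summable, so the limits in $J$ and $d$ can be exchanged. The limiting walk has independent ratios and $\alpha_n=2\Phi(-\ell\sqrt n/2)$. Lemma 2 in Appendix B now gives (10). $\square$

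The right side of (10) is $\ell^2/2$ times the overshoot function of Siegmund (1985). At the classical scale $\ell=2.38$, standard MH accepts with limiting probability $0.234$ (Roberts et al., 1997). Evaluating (10) shows that no reversible stopping rule can raise this above approximately $0.259$, however many proposals it uses.

### 5.2 Langevin proposals

Let $\pi$ be positive and continuously differentiable on $\mathbb R^d$. Take $q(\cdot\mid x)=\mathcal N(b(x),\sigma^2I)$ with $b(x)=x+\frac{\sigma^2}{2}\nabla\log\pi(x)$. *A balanced rule can be rejection-free only if $\pi$ is Gaussian.*

To see this, put $c(x,y)=y\cdot b(x)-x\cdot b(y)$. By Proposition 7, $q$ must be reversible, so the product of its densities around a triangle is the same in both directions. This gives $c(x,y)+c(y,z)+c(z,x)=0$ almost everywhere, and then everywhere by continuity. Setting $z=0$ yields

$$
y\cdot(b(x)-b(0))=x\cdot(b(y)-b(0)).
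$$

The right side is linear in $x$, so $b$ is affine and $\log\pi$ is quadratic.

Conversely, suppose $\pi$ is Gaussian with precision matrix $P$, and $\sigma^2\|P\|<4$. The run is then a stable reversible autoregression with stationary precision $P(I-\sigma^2P/4)$. The rule $T$ never rejects, and (9) gives

$$
\mathbb ET=\det(I-\sigma^2P/4)^{-1/2}.
$$

## 6 Conclusion

The sequential-proposal rule is optimal among balanced stopping rules for all problems exactly when the cap has a nonincreasing mass function. For random proposals and no cap, its rejection probability is a capacity. Spitzer's formula gives the exact worst case of this capacity, and $\delta_*$ determines its order.

These results concern rejection, and they do not imply optimal asymptotic variance per unit of computation. For example, in the equality case of (7) with $s<1$, the fraction of proposals that belong to accepted runs is

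$$
\frac{\mathbb E[T;\,T\le N]}{\mathbb E[T\wedge N]}=-(1-s)\frac{G'(s)}{G(s)}=\mathbb E\alpha_N\le\alpha_1 .
$$

Rejections become rarer there, but each discards more work. Algorithms that return to an earlier proposal or extend a path in both directions, such as the No-U-Turn sampler, are outside the class considered here. The best rule for a fixed cap and the best constant in Proposition 8(2) remain open.

## Appendix A: Proof of Proposition 2

Take the states $0,1,\dots,n+1$ with counting measure and $6\pi=(2,1,0,\dots,0,1,2)$, where there are no zeros if $n=2$. Let $q$ be the symmetric nearest-neighbor kernel giving probability $1-\epsilon$ to the edges $\{0,1\}$ and $\{n,n+1\}$ and probability $\epsilon\le1/2$ to every other edge. Any remaining probability is assigned to holding.

Describe a rule by $\beta(y_{0:k})=6\pi(y_0)a_k(y_{0:k})$. A nonnegative $\beta$ defines a balanced rule if it is invariant under reversal and its sum over the initial segments of any run is at most $6\pi(y_0)$. Write $[i,j]$ for the monotone path from $i$ to $j$ without holding. By (2), the rule $T$ has

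$$
\beta[1,n]=\beta[0,n+1]=1,\qquad \beta[0,n]=\beta[1,n+1]=0 .
$$

Make the following changes, applying each also to the reversed paths:

- Set $\beta[0,n]=\beta[1,n+1]=1$ and $\beta[1,n]=0$.
- Set $\beta=0$ on every path having $[0,n]$ or $[n+1,1]$ as a proper initial segment.

Only runs beginning with one of the four increased paths could violate the constraint on sums. A run beginning with $[0,n]$ now has total $\beta[0,1]+\beta[0,n]=2$. A run beginning with $[1,n+1]$ has total $1$, because its longer segments contain $n$ in their interior and already had $\beta=0$. The other two cases are mirror images. The new rule is therefore balanced.

Put $c_k=\mathbb P(N\ge k)$. Six times the acceptance probability is the sum of $c_k\,\beta(y_{0:k})\prod_jq(y_j\mid y_{j-1})$ over all paths. The changes to this sum are as follows:

- The four increased paths add $4\epsilon^{n-1}(1-\epsilon)c_n$.
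- The path $[1,n]$ and its reversal lose $2\epsilon^{n-1}c_{n-1}$.
- The path $[0,n+1]$ and its reversal lose $2\epsilon^{n-1}(1-\epsilon)^2c_{n+1}$.

Proper extensions of $[0,n+1]$ already had $\beta=0$. Up to reversal and mirror image, every other altered path begins with $(0,1,\dots,n,n-1)$. This segment has probability at most $\epsilon^n$, so these paths lose at most $8\epsilon^n$ in total. The net change is

$$
2\epsilon^{n-1}(2c_n-c_{n-1}-c_{n+1})+O(\epsilon^n)=2\epsilon^{n-1}(\nu_n-\nu_{n-1})+O(\epsilon^n),
$$

which is positive for small $\epsilon$. $\square$

## Appendix B: Proofs of Propositions 4 and 5

### B.1 A reversible extension of the proposal chain

Define a sub-Markov kernel $K$ on $\mathbb X\times(0,\infty)$ as follows. From $(x,h)$, draw $y\sim q(\cdot\mid x)$ and move to

$$
\big(y,\ h\,q(y\mid x)/q(x\mid y)\big).
$$

The chain is killed if $q(x\mid y)=0$. For nonnegative $f$ and $g$, the substitution $h=t\,q(x\mid y)$ gives

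$$
\langle f,Kg\rangle=\iiint f\big(x,tq(x\mid y)\big)\,g\big(y,tq(y\mid x)\big)\,q(x\mid y)\,q(y\mid x)\,dt\,dx\,dy, \tag{11}
$$

where the inner product is taken with respect to $dx\,dh$. Thus $K$ is symmetric, and so it is a self-adjoint contraction on $L^2(dx\,dh)$.

The set $A=\{(x,h):h<\pi(x)\}$ has measure one, and $(Y_0,\Lambda\pi(Y_0))$ is uniform on it. From this initial state, the chain is in $A$ at time $n$ exactly when $\Lambda<R_n$. Hence $T$ is its first return time to $A$. We include the form of the Dirichlet principle that we need.

**Lemma 1.** *Let $K$ be any symmetric sub-Markov kernel, let $A$ have measure one, and let $T$ be the first return time to $A$ from a uniform point of $A$. For $0<s\le1$,*

$$
1-\mathbb Es^T=\inf\{\langle f,(I-sK)f\rangle:\ f\in L^2,\ f=1\text{ on }A\}. \tag{12}
$$

*Proof.* Suppose $s<1$. Put $f_s=\sum_{n\ge0}(s\mathbf 1_{A^c}K)^n\mathbf 1_A$, which lies in $L^2$. Its value at $z$ is the generating function of the time of the first visit to $A$, with time zero allowed. Thus $f_s=1$ on $A$, and $(I-sK)f_s$ equals $1-\mathbb E_zs^T$ on $A$ and zero elsewhere. The quadratic form at $f_s$ is therefore $1-\mathbb Es^T$. Adding a function $g$ that vanishes on $A$ increases it by $\langle g,(I-sK)g\rangle\ge0$.

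Let $C$ be the infimum for $s=1$. Letting $s\uparrow1$ with $f$ fixed gives $\mathbb P(T=\infty)\le C$. Conversely, $1-\mathbb Es^T\ge s\langle f_s,(I-K)f_s\rangle\ge sC$ for every $s<1$. $\square$

### B.2 Comparison with independent ratios

For $F\in L^2(0,\infty)$, define $\iota F(x,h)=F(h/\pi(x))$ when $\pi(x)>0$, and zero otherwise. The map $\iota$ is an isometry, and the substitution $h=u\pi(x)$ gives

$$
\langle\iota F,K\iota\widetilde F\rangle=\langle F,\bar K\widetilde F\rangle,
\qquad \bar KF(u)=\mathbb E[F(u/r);\,r>0]. \tag{13}
$$

In particular, $\bar K$ is a symmetric sub-Markov kernel.

**Lemma 2.** *For $0<s\le1$,*

$$
G(s)=\inf\{\langle F,(I-s\bar K)F\rangle:\ F\in L^2(0,\infty),\ F=1\text{ on }(0,1)\}=1-\mathbb Es^{\bar T}, \tag{14}
$$

*where $\bar T=\inf\{n\ge1:\Lambda<r_1\cdots r_n\}$.*

*Proof.* The second equality is Lemma 1 applied to $\bar K$. It suffices to prove the first for $s<1$, because the two outer expressions are continuous as $s\uparrow1$. We use a Wiener–Hopf factorization.

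Write $\bar R_n=r_1\cdots r_n$. Exchanging $x$ and $y$ in each independent copy shows that, for $g\ge0$,

$$
\mathbb E[g(\bar R_n);\bar R_n>0]=\mathbb E[\bar R_n\,g(1/\bar R_n);\bar R_n>0]. \tag{15}
$$

Put $\chi(t)=\mathbf 1[t>1]+\frac12\mathbf 1[t=1]$ and

$$
U_nF(u)=\mathbb E[\chi(\bar R_n)F(u/\bar R_n)] .
$$

Since $|U_nF|\le\bar K^n|F|$, the operator $U_n$ is a contraction. By (15), its adjoint is obtained by replacing $\chi(\bar R_n)$ with $\chi(1/\bar R_n)\mathbf 1[\bar R_n>0]$. Hence $U_n+U_n^*=\bar K^n$. Equation (15) also gives $\mathbb E\chi(\bar R_n)=\alpha_n/2$.

All these operators are mixtures of dilations, so they commute. Therefore $V=\exp(-\sum_ns^nU_n/n)$ satisfies

$$
V^*V=\exp\Big(-\sum_{n\ge1}\frac{s^n\bar K^n}{n}\Big)=I-s\bar K .
$$

If $F$ equals a constant $c$ on $(0,1)$, then $U_nF=c\alpha_n/2$ there, and so $V^{\pm1}F=c\,G(s)^{\pm1/2}$ there. Every admissible $F$ thus has

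$$
\langle F,(I-s\bar K)F\rangle=\|VF\|^2\ge G(s).
$$

Equality holds for the admissible function $F=G(s)^{1/2}V^{-1}\mathbf 1_{(0,1)}$. $\square$

*Proof of Proposition 4.* Restrict the infimum in (12) to functions $\iota F$ with $F=1$ on $(0,1)$. Equations (6), (13) and (14) give (7).

To construct a case of equality, let $\lambda$ be the law of $r$. By (15),

$$
\kappa(dt)=(1+t)\mathbf 1[t<1]\,\lambda(dt)+\mathbf 1[t=1]\,\lambda(dt)
$$

is a probability measure on $[0,1]$. Choose $\theta:(0,1/2)\to[0,1]$ with law $\kappa$ under normalized Lebesgue measure. On the circle $\mathbb R/\mathbb Z$, let the target be uniform and let $q(y\mid x)=k(y-x)$, where

$$
k(v)=\frac{2}{1+\theta(v)},\qquad k(-v)=\frac{2\theta(v)}{1+\theta(v)},\qquad 0<v<\tfrac12 .
$$

The law of the Hastings ratio agrees with $\lambda$ on $[0,1]$, and hence everywhere by (15). The successive ratios are functions of independent increments. Thus $T$ has the law of $\bar T$, and Lemma 2 gives equality. $\square$

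*Proof of Proposition 5.* Write $\eta(t)=e^{t/2}F(e^t)$, so that $\|\eta\|=\|F\|$. If $\eta$ has a square-integrable weak derivative, then $\|\eta-\eta(\cdot-a)\|\le|a|\,\|\eta'\|$. Hence, for $r>0$,

$$
\int F(u)F(u/r)\,du=\sqrt r\int\eta(t)\eta(t-\log r)\,dt\ge\sqrt r\,\Big(\|\eta\|^2-\tfrac12(\log r)^2\|\eta'\|^2\Big).
$$

The inequality $|t|\le|\sinh t|$ gives $\sqrt r(\log r)^2\le4(1-\sqrt r)^2$. Since $\mathbb Er\le1$, we also have $\mathbb E(1-\sqrt r)^2\le2\delta$. It follows that

$$
\langle F,(I-s\bar K)F\rangle\le(1-s+s\delta)\|\eta\|^2+4s\delta\|\eta'\|^2 .
$$

Take $F(u)=1\wedge u^{-(1+c)/2}$ with $c>0$. Then $\|\eta\|^2=1+1/c$ and $4\|\eta'\|^2=1+c$, so

$$
G(s)\le\langle F,(I-s\bar K)F\rangle\le(1-s+s\delta)(1+1/c)+s\delta(1+c). \tag{16}
$$

The infimum of the right side over $c$ is $1-s+2s\delta+2\sqrt{s\delta(1-s+s\delta)}$. Together with (7), this proves (8).

For sharpness, take the uniform target on $\mathbb Z/3\mathbb Z$ and $q(i\pm1\mid i)=(1\pm\epsilon)/2$. Then $\delta=1-\sqrt{1-\epsilon^2}$, and the first proposal fails with probability $\epsilon$. After such a failure, $T$ stops when the net displacement first returns from $1$ to $0$. The generating function of this passage time is

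$$
\frac{1-\sqrt{1-(1-\epsilon^2)s^2}}{(1+\epsilon)s}.
$$

Therefore, as $\epsilon\to0$ and $s\to1$,

$$
\rho(s)=\epsilon\,\frac{s\epsilon-(1-s)+\sqrt{1-s^2+\epsilon^2s^2}}{(1+\epsilon)s}\ \sim\ \epsilon^2+\epsilon\sqrt{\epsilon^2+2(1-s)} .
$$

Since $\delta\sim\epsilon^2/2$, this is asymptotic to the right side of (8). $\square$

## Appendix C: Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Let $f$ be admissible in (12), and put $\mu(x)=\int f(x,h)^2dh$. Then $\mu$ is integrable and $\mu\ge\pi$. Applying the Cauchy–Schwarz inequality in $t$ to (11) gives

$$
\langle f,(I-K)f\rangle\ge\int\mu\,dx-\iint\sqrt{\mu(x)q(y\mid x)\,\mu(y)q(x\mid y)}\,dx\,dy=\delta(\mu).
$$

Hence $\rho\ge\delta_*$.

Conversely, let $\mu\ge\pi$ have integral $Z<\infty$. The function $f(x,h)=1\wedge(\mu(x)/h)$ is admissible in (12). Substitute $h=u\mu(x)$ and apply (16) to the target $\mu/Z$, with $s=c=1$. This gives

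$$
\rho\le\langle f,(I-K)f\rangle\le4Z\,\delta(\mu/Z)=4\delta(\mu).
$$

The three-state example has $\rho/\delta\to4$ and $\delta_*\le\delta$, so the upper constant is sharp. At $\epsilon=1$ the same example has $\rho=\delta_*=1$, so the lower constant is sharp. $\square$

*Proof of Proposition 7.* By Proposition 1, a balanced rule that stops almost surely exists if and only if $\rho=0$.

*Necessity of reversibility.* If $\rho=0$, Proposition 6 gives finite functions $g_k\ge\sqrt\pi$ with $\delta(g_k^2)\to0$. Along a subsequence, for almost every $(x,y)$,

$$
g_k(x)\sqrt{q(y\mid x)}-g_k(y)\sqrt{q(x\mid y)}\to0 . \tag{17}
$$

Choose $x_0$ with $\pi(x_0)>0$ such that (17) holds at $(x_0,y)$ for almost every $y$. Put $m(y)=q(y\mid x_0)/q(x_0\mid y)$. Since $g_k(x_0)\ge\sqrt{\pi(x_0)}$, we obtain $g_k(y)/g_k(x_0)\to\sqrt{m(y)}$ almost everywhere. Dividing (17) by $g_k(x_0)$ now shows that $q$ is reversible with respect to $m$.

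*Necessity of recurrence.* Put $w=\pi/m$. Then $R_n=w(Y_n)/w(Y_0)$ almost surely, so

$$
\rho=\int_0^\infty\int_{\{w>u\}}\mathbb P_x\big(w(Y_n)\le u\text{ for all }n\ge1\big)\,m(x)\,dx\,du . \tag{18}
$$

As $\rho=0$, there is a $u>0$ such that $E=\{w>u\}$ has positive measure and the run returns to $E$ almost surely from almost every point of $E$. The chain of successive returns is reversible for the measure $m\,dx$ on $E$, whose mass is at most $1/u$.

Let $B$ have positive measure. Since $q>0$, some set $E_k=\{x\in E:Q(x,B)>1/k\}$ has positive measure. By Poincaré's recurrence theorem, the run from almost every point of $E_k$ visits $E_k$ infinitely often. By the conditional Borel–Cantelli lemma, it also visits $B$ infinitely often.

The function $v(x)=\mathbb P_x(Y_n\in B\text{ infinitely often})$ thus attains the value one, and it satisfies $v=Qv$. Positivity of $q$ gives $v=1$ almost everywhere, and then $v=Qv=1$ everywhere.

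*Sufficiency and cost.* If $q$ is reversible and recurrent, (18) gives $\rho=0$. To compute $\mathbb ET$, we use the argument of Kac (1947). Since $q>0$, the chain $K$ is never killed. Its symmetry gives

$$
\mathbb P(T>n)=\iint\mathbb P_{(x,h)}(\text{the first visit to }A\text{ is at time }n)\,dx\,dh,\qquad n\ge0 .
$$

Summing over $n$ shows that $\mathbb ET$ is the integral of the probability of ever visiting $A$.

For almost every initial state, the chain conserves $h/m(x)$. It visits $A$ when $w(Y_n)$ exceeds this value. By recurrence, the probability of a visit is one if $h/m(x)<\operatorname{ess\,sup}w$, and it is zero otherwise for almost every initial state. Integrating gives (9). Minimality follows from (3). $\square$

## Appendix D: Proof of Proposition 8

Put $w=\pi/m$, so that $R_n=w(Y_n)/w(Y_0)$ almost surely.

*Part 1.* Extend $\Delta$ to $[0,\infty]^2$ using the usual order. Let $W(x)$ be the supremum of $w$ over a run started at $x$, including time zero, and let $W'$ be an independent copy. The function $D(x,y)=\mathbb E\Delta(W(y),W'(x))$ satisfies $D(x,y)+D(y,x)=2$.

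Reversibility of the kernel means that the law of $(Y_0,Y_\tau)$ on $\{\tau<\infty\}$ is symmetric. Using suprema in the notation of Proposition 1, the strong Markov property gives

$$
\mathbb P(\tau<\infty)=\mathbb E[D(Y_0,Y_\tau);\tau<\infty]
=\mathbb E[\Delta(M_{\tau,\infty},M'_\infty);\tau<\infty]
\le\mathbb E\Delta(M_{1,\infty},M'_\infty).
$$

The argument following (5) shows that equality holds for $T$.

*Part 2.* Invariance of $\pi$ implies that $Y_0$ and $Y_\tau$ have the same law on $\{\tau<\infty\}$. Let $v\ge0$ be bounded and positive $\pi$-almost everywhere, with $Qv\le v$. We claim that

$$
\mathbb P(\tau<\infty)\le\mathbb E\Big[\frac{v(Y_\tau)}{v(Y_0)};\tau<\infty\Big]\le\int\frac{Qv}{v}\,\pi\,dx . \tag{19}
$$

The second inequality is optional stopping for the supermartingale $(v(Y_n))_{n\ge1}$. For the first, the logarithm of $(v(Y_\tau)+\epsilon)/(v(Y_0)+\epsilon)$ has mean zero on $\{\tau<\infty\}$. Apply $t\ge1+\log t$ and let $\epsilon\downarrow0$, using the integrable bound $1+v(Y_\tau)/v(Y_0)$.

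We now construct suitable functions $v$. For $s<1$, the map $g\mapsto\sqrt w\vee sQg$ is a strict contraction on $L^2(m\,dx)$. Its fixed point $g_s$ is the increasing limit of the iterates from zero, so $g_s$ is nondecreasing in $s$. The nonnegative function $g_s-sQg_s$ vanishes unless $g_s=\sqrt w$. With inner products in $L^2(m\,dx)$, it follows that

$$
\int\Big(1-\frac{sQg_s}{g_s}\Big)\pi\,dx=\langle g_s,(I-sQ)g_s\rangle\ge s\langle g_s,(I-Q)g_s\rangle=s\,\delta(mg_s^2)\ge s\delta_* . \tag{20}
$$

Let $g=\lim_{s\uparrow1}g_s$, which may be infinite. Monotone convergence gives $Qg\le g$. The factor $1-sQg_s/g_s$ lies in $[0,1]$. It converges to $1-Qg/g$ where $g<\infty$, and it is eventually zero where $g=\infty$, in both cases $\pi$-almost everywhere. Thus (20) yields

$$
\int_{\{g<\infty\}}\Big(1-\frac{Qg}{g}\Big)\pi\,dx\ge\delta_* .
$$

Apply (19) with $v=g\wedge k$ and let $k\to\infty$. Fatou's lemma gives $\mathbb P(\tau=\infty)\ge\delta_*$, and Proposition 6 gives $\delta_*\ge\rho/4$. $\square$

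## References

Andrieu, C., Lee, A. and Livingstone, S. (2020) A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881.

Bédard, M., Douc, R. and Moulines, E. (2014) Scaling analysis of delayed rejection MCMC methods. *Methodology and Computing in Applied Probability*, **16**, 811–838.

Campos, C. M. and Sanz-Serna, J. M. (2015) Extra chance generalized hybrid Monte Carlo. *Journal of Computational Physics*, **281**, 365–374.

Kac, M. (1947) On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society*, **53**, 1002–1010.

Lyons, R. and Peres, Y. (2016) *Probability on Trees and Networks*. Cambridge University Press.

Maharam, D. (1964) Incompressible transformations. *Fundamenta Mathematicae*, **56**, 35–50.

Maz'ya, V. (2011) *Sobolev Spaces*, 2nd edn. Springer.

Mira, A. (2001) On Metropolis–Hastings algorithms with delayed rejection. *Metron*, **59**, 231–241.

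Moriarty, J., Vogrinc, J. and Zocca, A. (2019) A Metropolis-class sampler for targets with non-convex support. arXiv:1905.09964.

Mörters, P. and Redl, I. (2016) Skorokhod embeddings for two-sided Markov chains. *Probability Theory and Related Fields*, **165**. arXiv:1407.4734.

Neal, R. M. (2003) Slice sampling. *The Annals of Statistics*, **31**, 705–767.

Park, J. and Atchadé, Y. (2019) Markov chain Monte Carlo algorithms with sequential proposals. arXiv:1907.06544.

Peskun, P. H. (1973) Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, **60**, 607–612.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997) Weak convergence and optimal scaling of random walk Metropolis algorithms. *The Annals of Applied Probability*, **7**, 110–120.

Schlichting, A. and Slowik, M. (2019) Poincaré and logarithmic Sobolev constants for metastable Markov chains via capacitary inequalities. *The Annals of Applied Probability*, **29**. arXiv:1705.05135.

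Siegmund, D. (1985) *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Sohl-Dickstein, J., Mudigonda, M. and DeWeese, M. R. (2014) Hamiltonian Monte Carlo without detailed balance. arXiv:1409.5191.

Spitzer, F. (1956) A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, **82**, 323–339.

Tierney, L. (1998) A note on Metropolis–Hastings kernels for general state spaces. *The Annals of Applied Probability*, **8**, 1–9.

Tierney, L. and Mira, A. (1999) Some adaptive Monte Carlo methods for Bayesian inference. *Statistics in Medicine*, **18**, 2507–2515.
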